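# A sharp Sobolev threshold for universal approximation with one attention layer

Claude

*Autonomous unpublished manuscript*

## Abstract

Cheng, Lin, Shen and Li proved that a transformer with one kernel attention layer approximates every continuous permutation-equivariant map in $L^p$, without enlarging the token dimension $d$. We determine how far the norm in this theorem can be strengthened. For sequences of at least five tokens, the critical smoothness in the Sobolev scale $W^{s,p}$ is
$$s^*=\min\{1,\ \lceil d/2\rceil/p\},$$
whatever the kernel and the sequence length. Universality fails for $s>s^*$ and for $s=1$, with arbitrary feedforward layers. It holds for every $s<s^*$ when the feedforward layers may be wide. In particular, for $d\ge3$ the $L^2$ theorem extends to $H^s$ for every $s<1$, but not to $H^1$. The lower bound is topological, and the matching construction is a random multiscale code. We also find the least embedding dimension for universality in $W^{s,p}$ when $sp>1$ is not an integer. It does not grow with the sequence length.

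## 1 Introduction

Transformers alternate token-wise feedforward layers with attention layers, and only the latter exchange information between tokens. Cheng, Lin, Shen and Li [1] gave a general criterion for the universal approximation property (UAP) of such models. Their Corollary 1, which extends a theorem of Kajitsuka and Sato [3], says that one attention layer suffices for a large class of kernels.

That layer gives each token only $d$ numbers with which to describe an input of dimension $dn$. This is enough because the $L^p$ norm ignores small sets. The proofs round the input to a grid and give up on thin slabs between the cells. In the uniform norm the situation is different: for sum-pooling models, the pooled dimension must grow with $n$ [4, 5].

This leaves a question: *in which norms does one attention layer remain universal?*

The fractional Sobolev spaces $W^{s,p}$ connect the two cases. Their norm controls the worst error on a typical slice of the input space of dimension less than $sp$. A nonconstant step function belongs to $W^{s,p}$ only if $sp<1$, so the rounding proofs suggest a barrier at $sp=1$. Counting the numbers that a token receives suggests a barrier at $sp=d$. We show that the barrier is at $\lceil d/2\rceil$. Our contributions are as follows.

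- We find the exact critical smoothness of the one-layer architecture of [1] (Theorem 1).
- We prove a quantitative lower bound for every layer that computes a weighted mean of $D$ features (Theorem 2). Above the threshold, reducing the $L^p$ error forces the Sobolev norm of the approximant to diverge at a polynomial rate.
- We construct approximants that converge at every smoothness below the threshold (Theorem 3).
- We apply these results to other attention mechanisms, to multi-head attention, and to the choice of embedding dimension (Section 4).

Appendix A reviews related work and credits the ideas used in the proofs.

## 2 Problem formulation

An input is $X=(x_1,\dots,x_n)\in\mathbb R^{d\times n}$, with $d,n\ge2$. We write $N=dn$, $K=[0,1]^{d\times n}$ and $\operatorname{sep}(X)=\min_{i\ne j}|x_i-x_j|_\infty$. Throughout, $1\le p<\infty$.

### 2.1 Transformers with one attention layer

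Let $k$ be a positive, locally Lipschitz kernel. As in [1], kernel attention is
$$[\operatorname{Atten}(X)]_i=\frac{\sum_j k(W_Qx_i,W_Kx_j)\,W_Vx_j}{\sum_j k(W_Qx_i,W_Kx_j)},\qquad W_Q,W_K,W_V\in\mathbb R^{d\times d}.$$
Let $\mathcal H$ be a family of locally Lipschitz maps $\mathbb R^d\to\mathbb R^d$. The class $\mathcal T_1$ consists of all maps
$$\rho^{\otimes n}\circ(\operatorname{Id}+\operatorname{Atten})\circ\phi^{\otimes n}.\tag{1}$$
Here $\phi$ and $\rho$ are finite compositions of maps $\operatorname{Id}+h$ with $h\in\mathcal H$, and $\otimes n$ denotes token-wise application.

Following [1], $\mathcal H$ is *nonlinear and affine-invariant* if it contains a non-affine Lipschitz map and is closed under $h\mapsto Wh(A\,\cdot-b)$ for all $W,A\in\mathbb R^{d\times d}$ and $b\in\mathbb R^d$. We call such a family *wide* if it is also closed under addition. One-hidden-layer ReLU networks of arbitrary width are an example.

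### 2.2 Universal approximation in Sobolev norms

For a function $e$ on $K$, let $\|e\|_p$ be its $L^p(K)$ norm and put
$$\Omega_e(\xi)=\|e(\cdot+\xi)-e\|_{L^p(K\cap(K-\xi))}.$$
For $0<s<1$, the usual Gagliardo norm of $W^{s,p}(K)$ is given by
$$\|e\|_{s,p}^p=\|e\|_p^p+\int_{\mathbb R^N}\frac{\Omega_e(\xi)^p}{|\xi|^{N+sp}}\,d\xi .$$
For $s=1$ we set $\|e\|_{1,p}^p=\|e\|_p^p+\|\nabla e\|_p^p$.

**Definition 1.** The class $\mathcal T_1$ has the *$S_n$-UAP in $W^{s,p}$* if $\inf_{\hat F\in\mathcal T_1}\|\hat F-F\|_{s,p}=0$ for every smooth permutation-equivariant map $F:\mathbb R^{d\times n}\to\mathbb R^{d\times n}$.

The $L^p$ property studied in [1] corresponds to $s=0$.

## 3 Main results

**Theorem 1.** Let $s^*=\min\{1,\lceil d/2\rceil/p\}$.

1. If $\mathcal H$ is wide, then $\mathcal T_1$ has the $S_n$-UAP in $W^{s,p}$ for every $0<s<s^*$.
2. If $n\ge5$, then for every $\mathcal H$ this property fails when $s^*<s\le1$, and also when $s=1$.

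For $p=2$, the critical smoothness is thus $1/2$ when $d=2$ and $1$ when $d\ge3$.

The negative part uses only one feature of attention, which we now isolate.

**Definition 2.** A function $\hat f:K\to\mathbb R$ *pools $D$ features* if
$$\hat f(X)=\Xi\left(x_1,\ \frac{\sum_{j}A_j(x_1,x_j)}{\sum_{j}B_j(x_1,x_j)}\right),$$
where $\Xi,A_j,B_j$ are locally Lipschitz, $A_j$ takes values in $\mathbb R^D$, and $B_j>0$.

Each entry of the first output token of (1) pools $d$ features. The dependence on $j$ also allows positional encodings.

**Theorem 2.** Let $\kappa=\lceil D/2\rceil$ and suppose $d(n-2)\ge2\kappa+3$. There is a smooth permutation-equivariant map $F$, compactly supported in $\{\operatorname{sep}>0\}$, with the following property. Let $f$ be the first entry of its first token. Whenever $\hat f$ pools $D$ features, the error $e=\hat f-f$ is nonzero and satisfies

1. $\|e\|_{s,p}\ge c\,\|e\|_p^{\,1-sp/\kappa}$ if $\kappa/p<s\le1$;
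2. $\|\nabla e\|_1\ge c$.

The constants $c>0$ do not depend on $\hat f$.

The proof finds a fixed polyhedron of dimension $\kappa$ such that, on every small translate of it, the layer confuses two inputs whose target values differ by $1$. The $L^p$ norm can ignore these errors. The $W^{s,p}$ norm cannot once $sp>\kappa$.

The positive part needs only a plain sum.

**Theorem 3.** Let $D\ge2$, $0<s<1$ and $sp<\lfloor D/2\rfloor+1$, and put $s^*=\min\{1,\lceil D/2\rceil/p\}$. Let $f:\mathbb R^{d\times n}\to\mathbb R^d$ be bounded, Lipschitz, symmetric in $x_2,\dots,x_n$, and zero on $\{\operatorname{sep}\le3\eta\}$ for some $\eta>0$. For every large integer $L$ there are Lipschitz maps $\phi:\mathbb R^d\to\mathbb R^D$ and $\rho:\mathbb R^D\to\mathbb R^d$ such that
$$e(X)=\rho\Big(\phi(x_1)+\sum_{j=1}^n\phi(x_j)\Big)-f(X)$$
satisfies
$$\|e\|_p\le CL\,2^{-s^*L},\qquad \|e\|_{s,p}\le CL^7\,2^{(s-s^*)L},$$
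with $C$ independent of $L$.

In this construction, each token reports its dyadic cell at every scale. The decoder can read a scale even when $r$ input entries are crossing cell walls. It then makes two kinds of error:

- It loses resolution where $r+1$ entries cross walls. This happens near a set of codimension $r+1$.
- It can mistake the pooled vector for a point of an unrelated $r$-dimensional piece of the code. This happens near a set of codimension $D-r$.

Both errors are harmless when their codimension exceeds $sp$, and $\max_r\min\{r+1,D-r\}=\lceil D/2\rceil$.

For even $D$, $s<1$ and $\kappa<sp<\kappa+1$, Theorem 3 applies to the target of Theorem 2. It shows that the rate of divergence in Theorem 2(1) is then optimal up to logarithmic factors.

## 4 Applications to practical architectures

### 4.1 Kernel-based attention

Theorem 1 needs neither the analyticity nor the limit condition that [1] imposes on the kernel.

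**Corollary 1.** Theorem 1 holds for softmax, RBF and Performer attention, and for the non-analytic linear attention of [10]. It also holds when the normalizing denominator is omitted, as in SkyFormer.

Changing the kernel therefore cannot raise the threshold.

### 4.2 Multi-head attention

Consider a sum of $J$ heads whose value matrices have rank at most $d/J$, where $J$ divides $d$. This is the usual division of the token dimension among heads.

**Corollary 2.** For one such layer, Theorem 1(1) remains true. Let $\kappa=\lceil(d+J-1)/2\rceil$. If $d(n-2)\ge2\kappa+3$, the $S_n$-UAP in $W^{s,p}$ fails when $sp>\kappa$ and when $s=1$.

### 4.3 The least embedding dimension

Now let attention act in $\mathbb R^D$. In (1), let $\phi:\mathbb R^d\to\mathbb R^D$ and $\rho:\mathbb R^D\to\mathbb R^d$ be ReLU networks of arbitrary size, and allow a positional encoding $X\mapsto X+E$ before $\phi$.

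**Corollary 3.** Let $0<s<1$, let $sp>1$ be a non-integer, and suppose $d(n-2)\ge2\lfloor sp\rfloor+3$. These models approximate all smooth maps $K\to\mathbb R^{d\times n}$ in $W^{s,p}$ if and only if
$$D\ge2\lfloor sp\rfloor+1 .$$

For long sequences, the required dimension depends on the norm alone.

## 5 Conclusion

The one-layer theorem of [1] extends from $L^p$ to every smoothness below $\min\{1,\lceil d/2\rceil/p\}$, and to none above it.

Several cases remain open. We do not decide the borderline $sp=\lceil d/2\rceil$ with $s<1$. The positive result uses wide feedforward layers, whereas [1] also permits narrow ones, and we do not bound the size of the networks. For several heads our two bounds need not coincide. We do not treat two or more attention layers.

## References

[1] J. Cheng, T. Lin, Z. Shen, Q. Li. A unified framework for establishing the universal approximation of transformer-type architectures. NeurIPS, 2025. arXiv:2506.23551.

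[2] C. Yun, S. Bhojanapalli, A. S. Rawat, S. J. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? ICLR, 2020.

[3] T. Kajitsuka, I. Sato. Are transformers with one layer self-attention using low-rank weight matrices universal approximators? ICLR, 2024.

[4] E. Wagstaff, F. B. Fuchs, M. Engelcke, M. A. Osborne, I. Posner. Universal approximation of functions on sets. JMLR, 2022.

[5] A. Syed, A. Nambiar, J. W. Siegel. Embedding dimension lower bounds for universality of Deep Sets and Janossy pooling. arXiv:2605.08377.

[6] B. Li, Z. Shen, H. Yang, S. Zhang. Optimal tradeoffs between network size and parameter magnitude in neural approximation and minimax regression. arXiv:2609.25710.

[7] P. Yu, H. Jiang, Z. Bao, R. Yu, Q. Li. The effect of attention head count on transformer approximation. arXiv:2510.06662.

[8] Approximation theory for transformers. arXiv:2612.28866.

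[9] M. Zaheer et al. Deep sets. NeurIPS, 2017.

[10] A. Katharopoulos, A. Vyas, N. Pappas, F. Fleuret. Transformers are RNNs: fast autoregressive transformers with linear attention. ICML, 2020.

[11] J. H. Conway, C. McA. Gordon. Knots and links in spatial graphs. J. Graph Theory, 1983.

[12] L. Lovász, A. Schrijver. A Borsuk theorem for antipodal links and a spectral characterization of linklessly embeddable graphs. Proc. Amer. Math. Soc., 1998.

[13] P. Blagojević, F. Frick, G. M. Ziegler. Tverberg plus constraints. Bull. London Math. Soc., 2014.

[14] F. Bethuel. The approximation problem for Sobolev maps between two manifolds. Acta Math., 1991.

[15] H. Brezis, P. Mironescu. Density in $W^{s,p}(\Omega;N)$. J. Funct. Anal., 2015.

[16] P. Indyk, E. Price. K-median clustering, model-based compressive sensing, and sparse recovery for earth mover distance. STOC, 2011.

[17] R. Kaufman. On Hausdorff dimension of projections. Mathematika, 1968.

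[18] P. Hajłasz, J. T. Tyson. Sobolev Peano cubes. Michigan Math. J., 2008.

[19] E. Di Nezza, G. Palatucci, E. Valdinoci. Hitchhiker's guide to the fractional Sobolev spaces. Bull. Sci. Math., 2012.

[20] A. Pinkus. Approximation theory of the MLP model in neural networks. Acta Numerica, 1999.

## A Detailed related works

**Approximation results for transformers.** Yun et al. [2] proved $L^p$ universality at fixed token dimension. One attention layer was shown to suffice in [3] for softmax and in [1] for more general kernels. A one-layer model of fixed size, with bounds on its parameters, is constructed in [6]. All of these measure error in $L^p$. Approximation of derivatives is treated in [8]; by Theorem 2(2), it is impossible for $\mathcal T_1$. We know of no earlier threshold in the fractional Sobolev scale for attention or pooling models.

**Lower bounds for pooling.** The sum decomposition in Theorem 3 is that of Deep Sets [9]. Wagstaff et al. [4] used the Borsuk–Ulam theorem to bound its latent dimension for uniform approximation, and [5] extends such bounds to vector inputs and Janossy pooling. These are the closest predecessors of Theorem 2. Yu et al. [7] bound the parameter count of one-layer transformers with few heads, also in the uniform norm. Those results do not address norms with $sp<dn$, which allow large errors on small sets.

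**Origins of the techniques.** Lemma 1 is a form of intrinsic linking, due to Conway and Gordon [11] and Sachs; see [12] for higher dimensions and the connection with Borsuk's theorem. Adding the distance to a skeleton as an extra coordinate is the constraint method of [13]. Restriction to generic skeleta is standard for Sobolev maps between manifolds [14, 15]. Random sketches of multiscale histograms appear in [16], averaging over projections in [17], and the use of tiny clusters to build space-filling Sobolev maps in [18].

## B Proofs of the main results

### B.1 Proof of Theorem 2

Put $m=2\kappa+4$. Let $\Delta\subset\mathbb R^m$ be the probability simplex. Let $\Sigma$ be its $\kappa$-skeleton, consisting of the points with at most $\kappa+1$ nonzero entries. Let $\mathcal I$ be the family of subsets of $\{1,\dots,m\}$ that contain $1$.

**Lemma 1.** Let $S:\Delta\to\mathbb R^{2\kappa+1}$ be continuous, and let $c_I\in\mathbb R^{2\kappa+1}$ for $I\in\mathcal I$. Suppose the last coordinate of $S(a)+c_I$ is always positive. Then there are $I\in\mathcal I$ and $a,a'\in\Sigma$, supported in $I$ and in its complement respectively, such that $S(a)+c_I$ and $S(a')+c_I$ are proportional.

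*Proof.* The set $\mathbb S=\{\tau\in\mathbb R^m:\sum_i\tau_i=0,\ |\tau|_1=2\}$ is a centrally symmetric sphere of dimension $2\kappa+2$. For $\tau\in\mathbb S$, the positive and negative parts $\tau^\pm$ lie in $\Delta$ and have disjoint supports. Write $\delta(a)=\operatorname{dist}(a,\Sigma)$.

On the open set where $\delta(\tau^+)\delta(\tau^-)>0$, both supports have $\kappa+2$ elements, so no entry of $\tau$ vanishes. There $I(\tau)=\{i:\tau_i\tau_1>0\}$ is locally constant, and we define
$$R(\tau)=\operatorname{sgn}(\tau_1)\,\delta(\tau^+)\delta(\tau^-)\big(S(\tau^+)+S(\tau^-)+2c_{I(\tau)}\big).$$
Put $R=0$ elsewhere. Then $R$ is continuous and odd. For each $t>0$, the Borsuk–Ulam theorem gives a zero of the odd map
$$\tau\mapsto\big(S(\tau^+)-S(\tau^-)+tR(\tau),\ \delta(\tau^+)-\delta(\tau^-)\big)\in\mathbb R^{2\kappa+2}.$$
We may assume $\tau_1\ge0$. Set $I=\{i:\tau_i\ge0\}$ and $\lambda=t\,\delta(\tau^+)^2$. The equations say that $\delta(\tau^+)=\delta(\tau^-)$ and
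$$(1+\lambda)\big(S(\tau^+)+c_I\big)=(1-\lambda)\big(S(\tau^-)+c_I\big).$$
Comparing last coordinates gives $\lambda<1$, so $\delta(\tau^\pm)<t^{-1/2}$. Let $t\to\infty$ along a sequence on which $I$ is constant and $\tau$ converges. The limits of $\tau^+$ and $\tau^-$ are the required points. ∎

**Lemma 2.** Let $0<s\le1$. Let $M$ be a finite union of simplices of dimension $r<sp$, and let $V$ be a ball with $M+V\subset K$. Put $\theta=r/(sp)$. Every Lipschitz function $e$ satisfies
$$\Big(\int_V\sup_{M+Z}|e|^p\,dZ\Big)^{1/p}\le C\,\|e\|_p^{1-\theta}\,\|e\|_{s,p}^{\theta}.$$

*Proof.* First, $\Omega_e(\xi)\le C|\xi|^s\|e\|_{s,p}$. For $s=1$, integrate along segments. For $s<1$, extend $e$ to $\mathbb R^N$ with comparable $W^{s,p}$ norm [19, Theorem 5.4]. The translation modulus $\Omega$ of the extension obeys $\Omega(\xi)\le\Omega(\xi')+\Omega(\xi-\xi')$. Averaging the $p$-th power over $|\xi'|\le|\xi|$ gives the bound.

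Choose $2^{-l}$-nets $M_l\subset M$ with at most $C2^{rl}$ points. Join each point of $M_{l+1}$ to a nearest point of $M_l$. Telescope along these links, and bound each maximum by the corresponding $\ell^p$ sum. By continuity of $e$, for every $l\ge0$ the left side of the lemma is at most
$$C2^{rl/p}\|e\|_p+C\sum_{l'>l}2^{rl'/p-sl'}\|e\|_{s,p}\le C2^{rl/p}\big(\|e\|_p+2^{-sl}\|e\|_{s,p}\big).$$
For $e\neq0$, choose $l$ with $2^{-sl}$ comparable to $\|e\|_p/\|e\|_{s,p}$. ∎

*Proof of Theorem 2.*

**Step 1: the target.** Write $X=(x_1,Y,x_n)$, where $Y$ holds the middle $n-2$ tokens. Choose $x^0$, the columns of $Y^0$, and points $b_I$ for $I\in\mathcal I$, all distinct and in $(0,1)^d$. Take small open boxes $O_I\subset K$ of equal size, centred at $(x^0,Y^0,b_I)$. We make them small enough that the doubled closed boxes, together with all their images under $S_n$, are disjoint and lie in $\{\operatorname{sep}>0\}$.

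Since $\dim\Delta=2\kappa+3\le d(n-2)$, there is an affine embedding $\iota$ of $\Delta$ with $(x^0,\iota(\Delta),b_I)\subset O_I$ for all $I$. Let $\mathbf a$ be an affine map with $\mathbf a\circ\iota=\operatorname{Id}$. Multiplying by bump functions and summing over $S_n$ gives a smooth equivariant $F$, with the stated support, for which
$$f(X)=\sum_{i\in I}\mathbf a_i(Y)\qquad\text{on }O_I .$$

**Step 2: part 1.** Let $M=\{(x^0,\iota(a),b_I):a\in\Sigma,\ I\in\mathcal I\}$. Take a ball $V$ about $0$ such that $(x^0,\iota(\Delta),b_I)+V\subset O_I$ for all $I$. Fix $Z\in V$.

At the input $(x^0,\iota(a),b_I)+Z$, the vector $(\sum_jA_j,\sum_jB_j)$ has the form $S(a)+c_I$, where $c_I$ is the term $j=n$. It lies in $\mathbb R^{2\kappa+1}$, after prepending a zero if $D$ is odd.

Lemma 1 gives two points of $M+Z$ with the same first token and the same pooled quotient. Hence $\hat f$ agrees at these points. The values of $f$ differ by $\sum_{i\in I}(a_i-a_i')=1$. Thus $\sup_{M+Z}|e|\ge1/2$ for every $Z\in V$, and Lemma 2 with $r=\kappa$ proves part 1.

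**Step 3: part 2.** Let $T$ be the direction space of $\iota(\Delta)$, so that $\dim T>D+1$. The map $\Phi(x_1,Y)=\sum_{j<n}(A_j,B_j)$ is differentiable almost everywhere. At each such point there is a unit vector $\zeta\in T$ with $\partial_\zeta\Phi=0$. For fixed $x_1$ and $x_n$, the function $\hat f$ depends on $\Phi$ in a locally Lipschitz way. Hence $\partial_\zeta\hat f=0$ for every $x_n$.

On the other hand, $\partial_\zeta\mathbf a$ has zero sum, and its $\ell^1$ norm is bounded below independently of $\zeta$. Splitting its entries by sign gives $I\in\mathcal I$ with $|\partial_\zeta f|\ge c$ on $O_I$. The boxes $O_I$ have a common projection to the variables $(x_1,Y)$. For almost every point of that projection, it follows that $\int|\nabla e|\,dx_n\ge c'>0$. Fubini's theorem completes the proof. ∎

### B.2 Proof of Theorem 3

Put $\kappa=\lceil D/2\rceil$, $r=\kappa-1$ and $\nu=D-r=\lfloor D/2\rfloor+1\ge2$. Choose $q$ with
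$$sp<q<\nu,\qquad 1\le q\le p.$$
If $sp<1$, take $q=1$. Otherwise take any $q$ strictly between $sp$ and $\min\{p,\nu\}$.

Fix $l_0\ge0$ with $2^{-l_0}\le\eta/10$. For large $L$, set $w=2^{-L}$ and $\gamma=\exp(-L^2)$. Let $\omega_1=2$ and $\omega_j=1$ for $j>1$. Constants $C$ are independent of $L$ and $X$.

**Step 1: the encoder.** Triangulate $[0,1]^d$ with vertices in $w\mathbb Z^d$, using the Kuhn triangulation. In this triangulation, the vertices of each simplex form a path that takes one step of length $w$ in each coordinate. Let $\lambda_v$ be the piecewise linear hat function of the vertex $v$, and put
$$\mu_v=\frac{\exp(L^4\lambda_v)-1}{\sum_{v'}\big(\exp(L^4\lambda_{v'})-1\big)} .$$
These functions sum to $1$. Call $v$ *active* at $x$ if $\mu_v(x)>0$. The active vertices belong to one simplex containing $x$. The denominator is at least $\exp(L^4/(d+1))-1\ge\gamma^{-L-1}$, so the quotient rule gives
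$$|\nabla\mu_v|\le CL^4w^{-1}(\mu_v+\gamma^{L+1}).\tag{2}$$

For $l_0\le l\le L$, a *cube of level $l$* is a set $2^{-l}(z+[0,1)^d)$, with $z\in\mathbb Z^d$, that meets $[0,1]^d$. Let $Q_l(v)$ be the one containing $v$. We work in a Euclidean space with one basis vector $\mathbf 1_Q$ for each cube of each level. Define
$$c_Q=\sum_{Q'\supseteq Q}\gamma^{\operatorname{level}(Q')}\mathbf 1_{Q'},\qquad c_v=c_{Q_L(v)},\qquad y(X)=\sum_j\omega_j\sum_v\mu_v(x_j)\,c_v .$$

Let $\Gamma$ be a matrix with $D$ rows and independent standard Gaussian entries. Set $\phi(x)=\Gamma\sum_v\mu_v(x)c_v$, and extend $\phi$ to $\mathbb R^d$ by nearest-point projection onto $[0,1]^d$. The vector passed to $\rho$ is then $\Gamma y(X)$.

Let $\mathcal E$ be the event that every column of $\Gamma$ has norm at most $L$. There are at most $2^{CL}$ columns, so $\Pr(\mathcal E)\ge1/2$ for large $L$. On $\mathcal E$ we have $|\Gamma z|\le L|z|_1$ for all $z$.

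**Step 2: templates.** A *template of level $l$* is a tuple $P=(\mathcal Q_1,\dots,\mathcal Q_n)$ of nonempty sets of level-$l$ cubes such that:

- any two cubes in the same set have intersecting closures;
- cubes in different sets are at sup-distance at least $\eta$;
- $\sum_j(|\mathcal Q_j|-1)\le r$.

There are at most $2^{CL}$ templates. For each one, choose an input $X_P$ whose $j$-th token lies in a cube of $\mathcal Q_j$. Put
$$\Pi_P=\sum_j\omega_j\operatorname{aff}\{c_Q:Q\in\mathcal Q_j\},\qquad \sigma_P(X)=\operatorname{dist}(y(X),\Pi_P).$$
The affine space $\Pi_P$ has dimension at most $r$. Denote its direction space by $\vec\Pi_P$. We say that $P$ *fits* $X$ if $\sigma_P(X)\le c_0\gamma^l$, where
$$c_0=\tfrac12\big(2^d+(n+1)(d+1)\big)^{-1}.$$

**Lemma 3.** Let $P$ be a template of level $l$.

1. If $P$ fits $X$, then $|X-X_P|_\infty\le3\cdot2^{-l}$ after a permutation of $x_2,\dots,x_n$. At most $C$ templates of each level fit a given $X$.
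2. For almost every $X$, each partial derivative of $y$ is within $\ell^1$-distance $CL^4w^{-1}(\sigma_P(X)+\gamma^{L+1})$ of $\vec\Pi_P$.

*Proof.* If $\sigma_P>c_0\gamma^{l_0}$, then $P$ does not fit, and part 2 follows from $|\partial y|_1\le CL^4w^{-1}\gamma^{l_0}$. Assume from now on that $\sigma_P\le c_0\gamma^{l_0}$.

Say that $\mathcal Q_i$ *uses* a cube if that cube contains a member of $\mathcal Q_i$. No cube is used by two of the sets. Points of $\Pi_P$ vanish in the coordinates of unused cubes, and all contributions to $y$ are nonnegative. Hence
$$\gamma^{l'}\mu_v(x_j)\le\sigma_P\qquad\text{whenever }Q_{l'}(v)\text{ is unused}.\tag{3}$$

Choose a vertex $v_j$ with $\mu_{v_j}(x_j)\ge1/(d+1)$. By (3), the cube $Q_{l_0}(v_j)$ is used by some set $\mathcal Q_{\pi(j)}$. Since $2\cdot2^{-l_0}+w<\eta$, no other set uses a cube containing a vertex active at $x_j$.

Consider the linear functional that sums the coordinates of the level-$l_0$ cubes used by $\mathcal Q_i$ and divides by $\gamma^{l_0}$. It equals $\omega_i$ on $\Pi_P$, so its value at $y(X)$ is within $2^dc_0$ of $\omega_i$. By (3), that value is also within $(n+1)(d+1)c_0$ of $\sum_{j:\pi(j)=i}\omega_j$. These two integers must therefore be equal. Thus $\pi$ is a bijection fixing $1$, and we relabel the tokens so that it is the identity.

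If $P$ fits, then (3) at level $l$ gives $Q_l(v_j)\in\mathcal Q_j$. Both claims of part 1 follow, because the cubes in $\mathcal Q_j$ touch one another.

For part 2, suppose each token is interior to a simplex, and differentiate in an entry of $x_j$. For an active vertex $v$, let $l(v)$ be the first level at which its cube is unused, or $L+1$ if there is none. Choose $Q^v\in\mathcal Q_j$ inside $Q_{l(v)-1}(v)$, taking any member if $l(v)=l_0$. Then $|c_v-c_{Q^v}|_1\le C\gamma^{l(v)}$.

Since $\sum_v\partial\mu_v=0$, the vector $\omega_j\sum_v\partial\mu_v\,c_{Q^v}$ lies in $\vec\Pi_P$. By (2) and (3), its $\ell^1$-distance from $\partial y$ is at most
$$CL^4w^{-1}\sum_{v\text{ active}}(\mu_v+\gamma^{L+1})\gamma^{l(v)}\le CL^4w^{-1}(\sigma_P+\gamma^{L+1}).\qquad∎$$

**Step 3: the decoder.** Let $\chi(t)=\min\{1,\max\{0,2-t\}\}$ and $R_l=\gamma^{l+1/2}$. For a template of level $l$, put
$$\beta_P(u)=\chi\big(\operatorname{dist}(u,\Gamma\Pi_P)/R_l\big),\qquad b_P(X)=\beta_P(\Gamma y(X)).$$
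List the templates as $P_1,P_2,\dots$ in order of nondecreasing level. Define
$$\rho_0=0,\qquad \rho_i=(1-\beta_{P_i})\rho_{i-1}+\beta_{P_i}f(X_{P_i}),\tag{4}$$
and let $\rho$ be the last of these maps. It is Lipschitz and bounded by $\sup|f|$.

Gradients below are taken where they exist. By Rademacher's and Fubini's theorems, this covers almost every pair $(\Gamma,X)$. Note that $\nabla b_P=0$ wherever $b_P$ is $0$ or $1$.

Fix $X$, and let $z$ be the difference between $y(X)$ and its nearest point in $\Pi_P$. The vector $\Gamma z$ is Gaussian with covariance $\sigma_P^2\operatorname{Id}$. It is independent of the subspace $\Gamma\vec\Pi_P$, which has codimension at least $\nu$. Therefore
$$\Pr\big(b_P(X)>0\big)\le C\min\{1,(R_l/\sigma_P)^\nu\}.\tag{5}$$

The distance to $\Gamma\Pi_P$ is invariant under translation by $\Gamma\vec\Pi_P$. On $\mathcal E$, Lemma 3(2) therefore gives
$$|\nabla b_P|\le CL^5w^{-1}(1+\sigma_P/R_l)\,\mathbf 1_{\{b_P>0\}}.$$
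Together with (5), this shows that every template satisfies
$$\mathbb E\big[\mathbf 1_{\mathcal E}|\nabla b_P(X)|^\nu\big]\le C(L^5/w)^\nu.\tag{6}$$

Let $\mathcal B_X$ be the event that $b_P(X)>0$ for some template that does not fit $X$. By (5) and $\nu\ge2$,
$$\Pr(\mathcal B_X)\le2^{CL}\gamma.\tag{7}$$

**Step 4: the resolution at an input.** Call a level $l$ *clear* for $X$ if at most $r$ entries of $X$ lie within $w$ of $2^{-l}\mathbb Z$. Let $l_X$ be the largest clear level, or $l_0$ if there is none.

If $l_X=l<L$, then level $l+1$ is not clear, so $\kappa$ entries lie in a set of length at most $C2^lw$. Hence $\{X:l_X=l\}$ has volume at most $C(2^lw)^\kappa$. This bound is trivial for $l=L$. Since $ps^*=\min\{p,\kappa\}$, we get
$$\int_K2^{-pl_X}\,dX\le C\sum_{l=l_0}^L(2^lw)^\kappa2^{-pl}\le CL\,w^{ps^*}.\tag{8}$$

We claim that on $\mathcal E\setminus\mathcal B_X$,
$$|e(X)|\le C2^{-l_X},\qquad |\nabla e(X)|\le C+C2^{-l_X}\sum_{P\text{ fits }X}|\nabla b_P(X)|.\tag{9}$$
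On this event, templates that do not fit change neither the value nor the gradient in (4). There are three cases.

*No level is clear.* Then $2^{-l_X}=2^{-l_0}$ is a constant. Differentiating (4) gives (9), because $f$ and all $\rho_i$ are bounded.

*We have $\operatorname{sep}(X)<2\eta$.* By Lemma 3(1), each fitting template has $\operatorname{sep}(X_P)\le3\eta$. Hence $f(X_P)=f(X)=0$, and (9) holds.

*The level $l=l_X$ is clear and $\operatorname{sep}(X)\ge2\eta$.* Put $\mathcal Q_j=\{Q_l(v):v\text{ active at }x_j\}$. Along the vertex path of a Kuhn simplex, a step changes $Q_l$ only if the corresponding entry of $x_j$ is within $w$ of $2^{-l}\mathbb Z$. Thus $\sum_j(|\mathcal Q_j|-1)\le r$. The other two template conditions follow from $w\le2^{-l}\le\eta/10$, so these sets form a template $P^*$.

Deleting the coordinates of $y(X)$ above level $l$ gives a point of $\Pi_{P^*}$, at $\ell^1$-distance at most $C\gamma^{l+1}$. For large $L$, it follows that $P^*$ fits $X$ and that $b_{P^*}(X)=1$ on $\mathcal E$.

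At the step for $P^*$, recursion (4) therefore resets the value to $f(X_{P^*})$ and its gradient in $X$ to zero. This template and every later fitting template satisfy $|f(X_P)-f(X)|\le C2^{-l}$, by Lemma 3(1). Each later step thus keeps the value within $C2^{-l}$ of $f(X)$, and adds at most $C2^{-l}|\nabla b_P|$ to the norm of its gradient. This proves (9).

**Step 5: averaging.** Put
$$G(X)=|e|^p+(w/L^6)^q\,|e|^{p-q}|\nabla e|^q .$$
At most $CL$ templates fit $X$, and $2^{-l_X}\ge w$. By (6), (9) and Minkowski's inequality,
$$\mathbb E[\mathbf 1_{\mathcal E\setminus\mathcal B_X}G(X)]\le C2^{-pl_X}.$$

On $\mathcal B_X$ we use the crude bounds $|e|\le C$ and $|\nabla e|\le C+C\sum_P|\nabla b_P|$, with the sum over all templates. Hölder's inequality, (6) and (7) give, for large $L$,
$$\mathbb E[\mathbf 1_{\mathcal E\cap\mathcal B_X}G(X)]\le2^{CL}\gamma^{1-q/\nu}\le w^p\le2^{-pl_X}.$$

Integrate over $X$ using (8). Since $\Pr(\mathcal E)\ge1/2$, some matrix $\Gamma$ satisfies
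$$\int_KG\le CL\,w^{ps^*}.\tag{10}$$
Fix this matrix. The bound on $\|e\|_p$ follows at once.

**Step 6: the Sobolev norm.** The function $g(a)=|a|^{p/q}\operatorname{sgn}a$ satisfies $|a-b|^p\le C|g(a)-g(b)|^q$. Apply this to each component of $e$, and integrate along segments in the convex set $K$. We obtain
$$\Omega_e(\xi)^p\le C|\xi|^q\int_K|e|^{p-q}|\nabla e|^q .$$
We also have $\Omega_e(\xi)\le2\|e\|_p$. By (10),
$$\Omega_e(\xi)^p\le CL\,w^{ps^*}\min\{1,(L^6|\xi|/w)^q\}.$$
Since $0<sp<q$, integration against $|\xi|^{-N-sp}$ yields $\|e\|_{s,p}^p\le CL^{1+6sp}\,w^{p(s^*-s)}$. This proves the theorem. ∎

### B.3 Proof of Theorem 1

For part 2, take $D=d$ in Theorem 2. Its hypothesis holds because $3d\ge2\lceil d/2\rceil+3$ for $d\ge2$. Since $\|e\|_p\le\|e\|_{s,p}$, Theorem 2(1) bounds $\|e\|_{s,p}$ below when $s^*<s\le1$. Theorem 2(2) covers $s=1$.

For part 1, let $F$ be smooth and equivariant. Multiplying by a symmetric cutoff equal to $1$ on $K$, we may assume that $F$ has compact support. Its first token $f$ is symmetric in $x_2,\dots,x_n$. By equivariance, it suffices to approximate this token.

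**Step 1: removing coincidences.** Put $g_\eta=f\cdot\chi(\operatorname{sep}/(3\eta))$. This function is bounded and has Lipschitz constant $O(1/\eta)$. Its support in $K$ has volume $O(\eta^d)$. Hence
$$\Omega_{g_\eta}(\xi)^p\le C\eta^d\min\{1,|\xi|/\eta\}^p,\qquad\text{so}\qquad\|g_\eta\|_{s,p}^p\le C\eta^{d-sp}.$$
This tends to $0$ with $\eta$, because $sp<d$. We may therefore replace $f$ by $f-g_\eta$.

Theorem 3 with $D=d$ now gives Lipschitz maps $\phi,\rho$ with arbitrarily small error. The sum in that theorem is the first token of $(\operatorname{Id}+\operatorname{Atten})\circ\phi^{\otimes n}$ when $W_Q=W_K=0$ and $W_V=n\operatorname{Id}$.

**Step 2: realizing $\phi$ and $\rho$.** Suppose we replace $\phi$ and $\rho$ by sequences that converge locally uniformly, with locally uniformly bounded Lipschitz constants. The resulting maps (1) converge uniformly on $K$ with bounded Lipschitz constants. Since $s<1$, they converge in $W^{s,p}$ by dominated convergence.

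Restricting a component of a non-affine Lipschitz member of $\mathcal H$ to a suitable line gives a non-affine Lipschitz function $\alpha:\mathbb R\to\mathbb R$. Because $\mathcal H$ is wide, it contains every one-hidden-layer network with activation $\alpha$. Some mollification $\tilde\alpha$ of $\alpha$ is still non-affine. Being Lipschitz, it is not a polynomial.

We make three successive replacements of the kind just described.

1. Mollify $\phi$ and $\rho$.
2. Approximate $\phi-\operatorname{Id}$ and $\rho-\operatorname{Id}$ by one-hidden-layer networks with activation $\tilde\alpha$. Such networks are dense in $C^1$ on compact sets for any smooth non-polynomial activation [20, Theorem 4.1].
3. Replace $\tilde\alpha$ by Riemann sums of translates of $\alpha$.

Both maps now belong to $\operatorname{Id}+\mathcal H$, so the approximant belongs to $\mathcal T_1$. ∎

## C Proofs for the applications

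**Proof of Corollary 1.** The listed kernels are positive and locally Lipschitz. An unnormalized layer pools $d$ features with $B_j=1/n$. It computes the plain sum when $W_Q=W_K=0$ and $W_V=k(0,0)^{-1}\operatorname{Id}$. These are the only properties of attention used in B.3. ∎

**Proof of Corollary 2.** Set all query and key matrices to zero. Take the value matrices to be $n$ times complementary coordinate projections. The layer then computes the plain sum, which gives the positive statement.

For the negative statement, let $B_j$ be the kernel weight of the first head. Let $A_j$ consist of the other $J-1$ kernel weights and the weighted values of all heads. Expressed in bases of the ranges of the value matrices, these values take at most $d$ coordinates. Each head's output is a ratio of entries of $(\sum_jA_j/\sum_jB_j,\,1)$, with a denominator bounded away from zero on $K$. The model therefore pools $d+J-1$ features, and Theorem 2 applies. ∎

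**Proof of Corollary 3.** If $D\le2\lfloor sp\rfloor$, then $\lceil D/2\rceil\le\lfloor sp\rfloor<sp$, and Theorem 2(1) rules out universality.

If $D\ge2\lfloor sp\rfloor+1$, then $sp<\lceil D/2\rceil$. Choose $E$ so that the $n$ shifted token cubes are disjoint. Given a smooth $F$, cut off $F(\cdot-E)$ outside a small neighbourhood of $K+E$, and sum over $S_n$. The result is equivariant, agrees with $F(\cdot-E)$ on $K+E$, and vanishes near coincidences of tokens.

Apply Theorem 3, after rescaling, on a permutation-invariant cube containing $K+E$. Then realize $\phi$ and $\rho$ by ReLU networks as in B.3. ∎
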